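# The Factorization Method Determines the Covering Numbers of Every Kernel Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a converse to the operator method for bounding the covering numbers of kernel machines. That method combines a scaling of feature space with Maurey's theorem on convex hulls. We allow the feature vectors to be written first as absolutely convex combinations of auxiliary vectors. For every kernel, every sample of size $m$ and every accuracy, the best resulting bound determines the logarithm of the covering number up to a power of $\ln\ln m$, apart from an additive $\ln m$. Some power of $\ln\ln m$ is unavoidable. The main step is an inverse theorem: a convex hull in Hilbert space has small entropy only if its vertices are assembled from a small common dictionary. We deduce converses to Šidák's bound for small ball probabilities and to the Carl–Pajor–Gluskin bound for volumes of polytopes.

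**Index terms:** covering numbers, kernel machines, factorization of operators, convex hulls, small ball probabilities.

## 1 Introduction

This paper identifies the structure that makes the covering numbers of a kernel machine small. Let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a kernel and $x_1,\dots,x_m$ a sample. Generalization bounds for support vector machines depend on the covering numbers of the evaluation operator
$$S:w\mapsto(\langle w,\Phi(x_i)\rangle)_{i\le m}\in\ell_\infty^m .$$
Two ideas are available for bounding them.

**Scaling.** Williamson, Smola and Schölkopf [26] enclose the feature vectors in an ellipsoid, the image of the unit ball under an operator $A$. They factor $S$ through $A$ and apply the theorem of Maurey and Carl to the other factor. For the dyadic entropy numbers this gives
$$e_{2n}(S)\le C\sqrt{\ln(1+m/n)/n}\;e_n(A). \tag{1}$$
The ellipsoid reflects the spectrum of the kernel. The logarithm is needed for some kernels and not for others.

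**Shared components.** Many feature vectors may be built from a few pieces. For example, the roughly $d^2/2$ midpoints of pairs of $d$ orthonormal vectors lie in the convex hull of those $d$ vectors. Maurey's theorem can then be applied to the pieces, which reduces the logarithm. Chaining is another instance, with differences of net points as the pieces.

We show that these two ideas account for the covering numbers of every kernel, up to a power of $\ln\ln m$. No assumption is made on the eigenfunctions, on the decay of the eigenvalues or on the input space. The difficulty is that the pieces have to be found, and they need not resemble any feature vector.

### 1.1 Outline of the paper

Section 2 fixes notation. Section 3 states the results and discusses earlier work. Section 4 passes between covering numbers and Gaussian measure. Section 5 reduces the inverse theorem to a statement at one scale, which is proved in Section 6. Section 7 gives consequences. Three auxiliary proofs are in the appendix.

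## 2 Definitions and Notation

Let $m\ge2$. We write $\mathcal H$ for the span of the $\Phi(x_i)$, $|\cdot|$ for its norm and $B$ for its unit ball. Put
$$T=\{0,\pm\Phi(x_1),\dots,\pm\Phi(x_m)\},\qquad K=\operatorname{conv}T .$$
The polar of $K$ is $K^\circ$, aco is the absolutely convex hull, and $P_F$ is the orthogonal projection onto $F$. The least number of translates of $W'$ covering $W$ is $N(W,W')$. Thus
$$\mathcal N(\epsilon)=N(B,\epsilon K^\circ)$$
is the $\ell_\infty^m$ covering number of the class $\mathcal F=\{\langle w,\Phi(\cdot)\rangle:|w|\le1\}$.

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For a sufficiently large absolute integer $h_0$, set
$$h=\max\{h_0,\lceil\ln(2m+1)\rceil\},\qquad \tau=\ln h .$$
For large $m$, $\tau$ is of order $\ln\ln m$.

Let $G$ be a standard Gaussian vector with law $\gamma$, and put
$$w(W)=\mathbb E\sup_{x\in W}\langle G,x\rangle,\qquad \varphi(u)=-\ln\gamma(uK^\circ).$$
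We use the inequalities of Anderson and Šidák, and Sudakov's inequality $\ln N(W,\epsilon B)\lesssim w(W)^2/\epsilon^2$; see [12]. If $W$ is symmetric and convex with $\gamma(W)\ge e^{-n}$, then [15, 11]
$$\mathbb E\operatorname{dist}(G,W)^2\le4n,\qquad N(\rho B,2W)\le e^{n+\rho^2/2}. \tag{2}$$
The duality theorem of [3] states that
$$\ln N(K,C\epsilon B)\lesssim\ln\mathcal N(\epsilon),\qquad \ln\mathcal N(C\epsilon)\lesssim\ln N(K,\epsilon B). \tag{3}$$

Entropy $H$ and mutual information $I$ are measured in nats. Besides Pinsker's inequality we need two facts. For independent $X_1,\dots,X_M$,
$$\textstyle\sum_iI(X_i;Y)\le I(X_1,\dots,X_M;Y)\le H(Y). \tag{4}$$
If $\mathbb E_0$ refers to the product of the laws of $X$ and $Y$, then
$$\mathbb Ef(X,Y)\le I(X;Y)+\ln\mathbb E_0e^{f(X,Y)}. \tag{5}$$

## 3 Factorization Bounds for Covering Numbers

The *mass* of a finite sequence $v=(v_j)$ in $B$ is $\sum_j\exp(-|v_j|^{-2})$. For an operator $A$ on $\mathcal H$ let $a_j$ be its singular values. Define the *cost* of $T$ by
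$$\mathcal C(T)=\inf\Big\{\operatorname{mass}(v)+\sum_j\ln_+a_j\ :\ T\subset A(\operatorname{aco}v)\Big\}.$$
The inclusion says that $S^*=AVU$, where $U:\ell_1^m\to\ell_1$ is a contraction and $V$ maps the $j$th unit vector to $v_j$. The method behind (1) takes $U$ to be the identity: $m$ vectors of norm $\ln^{-1/2}(m/n)$ have mass $n$. The *factorization bound* is
$$\mathfrak F(\epsilon)=\min\{n\in\mathbb N:\mathcal C(T/(\epsilon\sqrt n))\le n\}.$$

**Theorem 1 (Covering numbers)** *For every kernel, every sample and every $\epsilon>0$,*
$$\tfrac19\ln\mathcal N(\epsilon)\le\mathfrak F(\epsilon)\le C\tau^8\ln\big(m\mathcal N(\epsilon)\big).$$

The product $m\mathcal N$ is also what enters the uniform convergence bound of [1]. Taking suprema over samples gives the same statement for the growth function studied in [26].

**Theorem 2 (Small ball probabilities)** *For every kernel and every sample,*
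$$\varphi(2)\le\mathcal C(T),\qquad \mathcal C\big(T/(C\tau^3)\big)\le C\tau\,(\varphi(1)+1).$$

The first inequality of each theorem is easy. The second rests on the following result.

**Theorem 3 (Inverse theorem)** *Suppose $\varphi(1)\le n$ for an integer $n\ge1$. Then there are a subspace $F$ of dimension at most $Cn$ and a sequence $v$ in $F^\perp\cap B$ of mass at most $Cn$ such that*
$$T\subset F+C\tau^3\operatorname{aco}v .$$

We close the section with some remarks on earlier work. Bounds for convex hulls of few or short vectors were proved by Carl and Pajor [7], Gluskin [8], Ball and Pajor [4], Talagrand [24], and Carl, Kyrezi and Pajor [6]. Spectral bounds for kernel classes were refined in [9, 22]. These results derive estimates from a given structure, whereas Theorem 3 recovers the structure from the estimate.

The closest converse that we know is Talagrand's convex hull theorem [23]:
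$$w(T)\le1\quad\Longrightarrow\quad T\subset C\operatorname{aco}v\ \text{ for some }v\text{ of mass at most }1. \tag{6}$$
This treats events of constant probability. Theorem 3 treats probability $e^{-n}$ for every $n$. In that range an enclosing ellipsoid gives $\sqrt{\ln m}$ in place of $\tau^3$ (see Lemma 5), and we know of no earlier general improvement.

Mourtada [17], completing work of Kuelbs and Li [11], characterizes $\varphi$ through the covering numbers and local widths of $K$. Those quantities are the input there, and our aim is to explain them. Paouris and Pathak [18] find the worst case of the mean width and entropy of a suitably positioned convex body. Bilyk, Neumayer and Ullrich [5] settle the exact order for the Brownian sheet and related product kernels. Our results concern each individual kernel.

## 4 Covering Numbers via Gaussian Measure

**Proof (First inequalities of Theorems 2 and 1)** Let $T\subset A(\operatorname{aco}v)$ and $W=2(\operatorname{aco}v)^\circ$. Since $\Pr\{|\langle G,v_j\rangle|>2\}\le\exp(-2|v_j|^{-2})$ and $|v_j|\le1$, Šidák's inequality gives $-\ln\gamma(W)\le\operatorname{mass}(v)$.

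Raise every eigenvalue of the covariance of $A^*G$ that is below $1$ to $1$. By Anderson's inequality this does not increase the probability of $W$. The new density is at least $\prod_j\max(a_j,1)^{-1}$ times the standard one. As $A^*G\in W$ implies $G\in2K^\circ$, we obtain $\varphi(2)\le\mathcal C(T)$.

If $n=\mathfrak F(\epsilon)$, it follows that $\varphi(2\epsilon\sqrt n)\le n$. Then (2) with $\rho=4\sqrt n$ gives $\ln\mathcal N(\epsilon)\le9n$. ∎

The next lemma is proved in Appendix A.

**Lemma 4** *If $N(K,\epsilon B)\le e^n$ for an integer $n\ge h$, then $\varphi(C\tau\epsilon\sqrt n)\lesssim n$.*

**Proof (Theorem 1, given Theorem 2)** Take $n=\lceil C\ln(m\mathcal N(\epsilon))\rceil$. By (3) and Lemma 4, $\varphi(C\tau\epsilon\sqrt n)\lesssim n$. Theorem 2 then gives $\mathcal C(T/(C\tau^4\epsilon\sqrt n))\lesssim\tau n$. Shrinking $T$ does not increase its cost, so $\mathfrak F(\epsilon)\lesssim\tau^8n$. ∎

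## 5 Dictionaries for Kernel Machines

### 5.1 Scaling and Smoothing

The scaling operator comes from the optimal design argument of Kiefer and Wolfowitz [10].

**Lemma 5 (Enclosing ellipsoid)** *If $\varphi(1)\le n$, there is an operator $\Sigma\succeq0$ with $\det(\mathrm{Id}+\Sigma)\le e^{3n}$ and $T\subset\sqrt3(\mathrm{Id}+\Sigma)^{1/2}B$.*

**Proof** Bounding a Gaussian density by its maximum shows that every Gram determinant of vectors from $T$ is at most $e^{2n}$. For a probability $\mu$ on $T$ put $\Sigma=n\sum_t\mu(t)\,t\otimes t$. The Cauchy–Binet formula gives
$$\det(\mathrm{Id}+\Sigma)\le e^{2n}\prod_t(1+n\mu(t))\le e^{3n}.$$
Choose $\mu$ to maximize the determinant. The first order condition gives, for every $t\in T$,
$$n\langle(\mathrm{Id}+\Sigma)^{-1}t,t\rangle\le\operatorname{tr}\Sigma(\mathrm{Id}+\Sigma)^{-1}\le\ln\det(\mathrm{Id}+\Sigma)\le3n.\qquad∎$$

**Proof (Theorem 2, given Theorem 3)** Take $n=\lceil\varphi(1)\rceil+1$, and $F,v,\Sigma$ as above. Let $A$ be the identity on $F^\perp$ and $(3hP_F(\mathrm{Id}+\Sigma)P_F)^{1/2}$ on $F$. Each $P_Ft$ is the image under $A$ of a vector of norm at most $h^{-1/2}$. Appending these vectors to $v$ adds mass at most $|T|e^{-h}\le1$. Then $T\subset C\tau^3A(\operatorname{aco}v)$, and
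$$\textstyle\sum_j\ln_+a_j\le\frac32n+\frac12\ln(3h)\dim F\lesssim\tau n.\qquad∎$$

Call a symmetric set $T\subset B$, with $0\in T$ and $|T|\le e^h$, *$n$-compressible* if there is a norm $\|\cdot\|_L$ whose unit ball $L$ is a polytope and
$$w(L)\le1,\qquad\mathbb E\Big\|\sum_{i\le n}g_it_i\Big\|_L^2\le n^2\quad\text{for all }t_1,\dots,t_n\in T .$$
Here the $g_i$ are independent standard normal variables. The property passes to orthogonal projections of $T$.

We can reduce $n$ by a large power of $h$ at the price of a factor $\tau$. The proof uses the polynomial filter from Pisier's estimate of the $K$-convexity constant [20].

**Lemma 6 (Smoothing)** *Let $\varphi(1)\le n$, and let $n'\ge1$ be an integer with $n/n'\le2h^{60}$. There is an orthogonal projection $P$ of corank at most $Cn$ such that $PT/(C\tau)$ is $n'$-compressible.*

**Proof** Project out the at most $5n$ eigenvectors of $\Sigma$ with eigenvalue above $1$, and divide by $3$. By Lemma 5 we now have $T\subset B$. By Anderson's inequality we still have $\varphi(1)\le n$.

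Write $G=x+f$, where $x$ is the nearest point of $K^\circ$. By (2), $\mathbb E|f|^2\le4n$. The linear Hermite component of $x$ is $RG$, where $R=\mathbb E\nabla x$ is symmetric, and $\|\mathrm{Id}-R\|_{HS}^2\le4n$. The spectral projection $P$ of $R$ for eigenvalues at least $1/2$ therefore has corank at most $16n$.

Choose an integer $1\le j\lesssim\tau$ with $4^j\ge n/n'$. By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure on $[-\frac12,\frac12]$, of total variation at most $2j$, that represents $p\mapsto p'(0)$ on polynomials of degree at most $j$. Integrate the Ornstein–Uhlenbeck averages
$$\mathbb E_{G'}\,x\big(\rho G+\sqrt{1-\rho^2}\,G'\big)$$
in $\rho$ against this measure. The result lies in $2jK^\circ$. It differs from $RG$ only in Hermite degrees above $j$, where $x$ agrees with $-f$. The difference thus has $L_2$ norm at most $4j2^{-j}\sqrt n$.

For $W=K\cap B/\sqrt{n'}$ we obtain $w(PW)\le2w(RW)\le12j$. Also
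$$\Big\|\sum_{i\le n'}g_it_i\Big\|_W\le\sum_{i\le n'}|g_i|+\sqrt{n'}\,\Big|\sum_{i\le n'}g_it_i\Big|,$$
and the right side has $L_2$ norm at most $2n'$. Take for $L$ a polytope approximating a suitable multiple of $PW$. Finally, project out the sum of the two discarded subspaces. ∎

### 5.2 Dictionaries

A *dictionary* is a finite indexed family of vectors $\theta_a$, called *atoms*, with *lengths* $\lambda_a\ge1$. Its mass is $\sum_ae^{-\lambda_a}$. A *word* is a sum of atoms with distinct indices, and its length is the sum of their lengths. The vectors $\theta_a/(|\theta_a|\sqrt{\lambda_a})$ have the same mass in the sense of Section 3.

**Proposition 7 (One scale)** *Let $T$ be $n$-compressible and $1\le\Lambda\le h$. There are a subspace $F$ with $\dim F\le nh^{50}$ and a dictionary in $B$ of mass at most $nh^{50}$ with the following property. Modulo $F$, every $t\in T$ is within $C/\sqrt\Lambda$ of a word that has at most $C\Lambda$ atoms and length at most $C\Lambda\tau^2$.*

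The proof occupies Section 6. The difference of two such words may have small norm only through cancellation, which the next lemma removes.

**Lemma 8 (Merging)** *Consider a dictionary in $B$ of mass $N$ and an integer $1\le s\lesssim h$. There are an orthogonal projection $P$ of corank at most $2Ns^2$ and a new dictionary of mass at most $2N$ as follows. If $z$ is an old word with at most $s$ atoms and length $\lambda$, then $Pz$ is a new word $\sum_iu_i$ of length at most $\lambda+Cs\tau$, and*
$$\textstyle\sum_i|u_i|^2\le2|z|^2+2/h .$$

**Proof** For a nonempty set $J$ of at most $s$ indices let $\theta_J=\sum_{a\in J}\theta_a$. Given $0\preceq Q\preceq\mathrm{Id}$, define weights by $\omega(\{a\})=e^{-\lambda_a}$ and, for $|J|\ge2$,
$$\omega(J)=s^{-2}\sum_{J=J_1\sqcup J_2}\omega(J_1)\,\omega(J_2)\,\langle Q\theta_{J_1},\theta_{J_2}\rangle^2 .$$
Put $\Gamma=\sum_J\omega(J)\,\theta_J\otimes\theta_J$. By Brouwer's theorem we can choose $Q$ with $Q=(\mathrm{Id}+\Gamma)^{-1}$. Then $Q\Gamma Q\preceq\mathrm{Id}/4$. The total weight $\Omega$ therefore satisfies $\Omega\le N+\Omega/4$, so $\Omega\le2N$.

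Let $P$ remove the eigenvectors of $\Gamma$ with eigenvalue above $1$. Its corank is at most $\operatorname{tr}\Gamma\le2Ns^2$, and $P\preceq2Q$.

Start with the singletons of $z$, and merge two parts as long as some pair has $|\langle Q\theta_{J_1},\theta_{J_2}\rangle|\ge1/(hs^2)$. Every set that can arise has $\omega(J)\ge e^{-\lambda_J}$, where
$$\lambda_J=\sum_{a\in J}\lambda_a+(|J|-1)\ln(s^6h^2).$$
Take the corresponding vectors $P\theta_J$, with lengths $\lambda_J$, as the new atoms. When merging stops, the parts satisfy $\sum_J\langle Q\theta_J,\theta_J\rangle\le\langle Qz,z\rangle+1/h$. ∎

**Proof (Theorem 3)** Apply Lemma 6 with $n'=\max\{1,\lfloor n/h^{60}\rfloor\}$, and let $T'=PT/(C\tau)$. If $n<h^{60}$, then $n'=1$, so $w(T')\le1$ and (6) applies.

Otherwise apply Proposition 7 to $T'$ with $\Lambda=4^j$ for $0\le j\le j_1=\lfloor\log_4h\rfloor$. Project out all the resulting subspaces. For $t\in T'$ let $z_j$ be its word at scale $j$, and let $z_{-1}=0$.

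The difference $z_j-z_{j-1}$ is a word in the union of the $j$th dictionary and the negative of the preceding one. It has $O(4^j)$ atoms, length $O(4^j\tau^2)$ and norm $O(2^{-j})$. Apply Lemma 8 to this union. Modulo a further subspace, $z_j-z_{j-1}$ is a sum of atoms $u_i$, of lengths $\lambda_i$, with
$$\sum_i|u_i|\sqrt{\lambda_i}\le\Big(\sum_i|u_i|^2\sum_i\lambda_i\Big)^{1/2}\lesssim\tau .$$
So it lies in $C\tau$ times the absolutely convex hull of the normalized atoms.

There are at most $e^h$ remainders $t-z_{j_1}$, each of norm $O(h^{-1/2})$. After division by a constant they have mass at most $1$.

Summing over the $O(\tau)$ scales gives $T'\subset F+C\tau^2\operatorname{aco}v$. Both $\dim F$ and $\operatorname{mass}(v)$ are $O(\tau n'h^{52})=O(n)$. Add $\ker P$ to $F$ and project $v$ onto $F^\perp$. ∎

## 6 Constructing a Dictionary at One Scale

We now prove Proposition 7. Fix a symmetric probability $\mu$ on $T$. It suffices to treat a set of $\mu$-measure at least $1/6$, with dimension and mass at most $nh^{48}$. Indeed, we can then symmetrize the dictionary and repeat with $\mu$ uniform on the untreated points. This ends after $O(h)$ rounds.

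Put $M=nh^{23}$. After projecting out the top $Mh^{24}$ eigenvectors of the covariance of $\mu$, we may assume
$$\mathbb E_\mu\langle t,x\rangle^2\le|x|^2/(Mh^{24})\quad\text{for all }x. \tag{7}$$

Let $t_1,\dots,t_M$ be independent with law $\mu$. We first cut these points into pieces whose unordered collection reveals little about the sample. Next we merge pieces that tend to occur together. Finally we show that pieces drawn independently of the sample work as well.

We shall twice use the following quantizer. If $N\ge1$ and $\mathbb E\|Z\|_L^2\lesssim N^2$, there is a function $q$ of $Z$ with
$$H(q)\lesssim N\Lambda,\qquad\mathbb E|Z-q|^2\lesssim N/\Lambda. \tag{8}$$
To construct it, record $b=1+\lfloor\|Z\|_L/N\rfloor$, which has bounded entropy. Then round $Z/(bN)$ to an $(N\Lambda)^{-1/2}$-net of $L$. By Sudakov's inequality, $e^{CN\Lambda}$ net points suffice.

### 6.1 Cutting a Sample into Pieces

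**Lemma 9** *There is a random subspace $E$, depending symmetrically on $t_1,\dots,t_n$ and on independent noise, with*
$$\mathbb E\operatorname{dist}(t_1,E)^2\le4/\Lambda,\qquad\mathbb E\dim E\lesssim n\Lambda^2,\qquad I(t_1,\dots,t_n;E)\lesssim n\Lambda .$$

**Proof** Let $Z=\sum_{i\le n}g_it_i$ and $y=\Lambda Z+G$. Write $y=x+f$, where $x$ is the nearest point of $4L^\circ$. Since $L^\circ$ is a polytope, the derivative of $y\mapsto f$ is almost everywhere one of finitely many orthogonal projections. Call it $P_E$.

Gaussian integration by parts in the $g_i$ gives
$$\Lambda\sum_i\mathbb E|(\mathrm{Id}-P_E)t_i|^2=\mathbb E\langle x,Z\rangle\le4n .$$

Integration by parts in $G$ gives $\mathbb E\dim E=\mathbb E\langle G,f\rangle$. Let $\delta=\operatorname{dist}(G,2L^\circ)$. Since $\gamma(2L^\circ)\ge1/2$, we have $\mathbb E\delta^2\lesssim1$ by (2). From $\langle x,f\rangle=4\|f\|_L$ we get $\langle G,f\rangle\le\frac12\langle x,f\rangle+\delta|f|$. Substituting $x=\Lambda Z+G-f$ yields
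$$\langle G,f\rangle\le(\Lambda|Z|+2\delta)|f|-|f|^2\le(\Lambda|Z|+2\delta)^2/4 .$$
This proves the second bound.

With $q$ from (8), the capacity bound for the Gaussian channel gives
$$I(Z;y)\le H(q)+\tfrac12\Lambda^2\,\mathbb E|Z-q|^2\lesssim n\Lambda.\qquad∎$$

Let $r=\lceil C_0\Lambda\rceil$ and $\eta=C_0/\sqrt\Lambda$, where $C_0$ is a large absolute constant. A *scheme* consists of the following objects, jointly distributed with the sample:

- a finitely valued variable $\Xi$, which determines a set $\mathcal A$ of at most $Mr$ *tokens* and a vector $u_a$ for each token;
- a set of *served* indices $i$, with pairwise disjoint sets $D_i\subset\mathcal A$ such that $|D_i|\le r$ and $|t_i-\sum_{a\in D_i}u_a|\le\eta$.

The variable $\Xi$ need not determine the sets $D_i$.

**Lemma 10** *Some scheme serves at least $0.99M$ indices on average and has $I(t_1,\dots,t_M;\Xi)\lesssim M\Lambda\tau$.*

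**Proof** Split the sample into groups of size $n$. For each group $g$, independently, construct $E_g$ by Lemma 9.

Comparison of random signs with Gaussians, together with the triangle inequality, gives $\mathbb E\|\sum_{i\le M}t_i\|_L^2\lesssim M^2$. Quantize this sum by (8). Let $t'=(t'_1,\dots,t'_M)$ be a conditionally independent copy of the sample given the quantized value. The $t'_j$ are independent with law $\mu$. With $e=\sum_it_i-\sum_jt'_j$, (4) and symmetry give
$$\mathbb E|e|^2\lesssim M/\Lambda,\qquad I(t_1,\dots,t_M;t')\lesssim M\Lambda,\qquad I(t_1;t')\lesssim\Lambda. \tag{9}$$

*A small subspace for each point.* Let $P$ be the projection onto the subspace of the first group. Put $R=\mathbb EP$ and $\Delta(t)=\mathbb E[P\mid t_1=t]-R$. Bessel's inequality, applied to $Px$ for each vector $x$, gives $n\,\mathbb E\Delta(t)^2\preceq R$. Also $\operatorname{tr}R\lesssim nh^2$.

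Let $Q$ be the orthogonal projection removing the top $Mh^{22}$ eigenvectors of $R$. Let $S_t$ be the spectral projection of $Q\Delta(t)Q$ for eigenvalues above $h^{-4}$. Then $\mathbb ES_t\preceq h^8QRQ/n$, so
$$\mathbb E\operatorname{rank}S_t\lesssim h^{10},\qquad\|\mathbb ES_t\|\le1/(Mh^{11}). \tag{10}$$
Since $\|QRQ\|\le h^{-4}$, every $x\in B$ satisfies
$$\mathbb E\big[\,|P(Q-S_t)x|^2\ \big|\ t_1=t\big]\le2h^{-4}. \tag{11}$$
If $\operatorname{rank}S_t>h^{11}$, reset $S_t=0$ and leave such points unserved. This has probability $O(1/h)$.

*The decomposition.* Put $J_i=\{j:|S_{t_i}t'_j|>h^{-2}\}$. Then
$$
\begin{aligned}
t_1-\sum_{j\in J_1}PQt'_j={}&(\mathrm{Id}-P)t_1+P(\mathrm{Id}-Q)t_1+P(Q-S_{t_1})\Big(t_1-\sum_{j\in J_1}t'_j\Big)\\
&+PS_{t_1}\Big(e-\sum_{i>1}t_i+\sum_{j\notin J_1}t'_j\Big).
\end{aligned}
$$
We bound $|J_1|$ and the terms on the right.

(a) By Lemma 9 and (7), the vectors $(\mathrm{Id}-P)t_1$, $(\mathrm{Id}-Q)t_1$ and $S_{t_1}\sum_{i>1}t_i$ have mean squares at most $4/\Lambda$, $h^{-2}$ and $h^{-13}$.

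(b) Suppose first that $t'$ is independent of $t_1$, and condition on $t_1$. Then $\sum_j\mathbb E|S_{t_1}t'_j|^2\le h^{-13}$. So $|J_1|$ is binomial with mean at most $1$, and $\mathbb E_0e^{|J_1|}\lesssim1$. The vectors $X_j=h^2S_{t_1}t'_j\mathbf 1_{j\notin J_1}$ are independent, symmetric and of norm at most $1$. The inequality of Pinelis and Sakhanenko [19] gives
$$\mathbb E_0\cosh\Big|\sum_jX_j\Big|\le\exp\sum_j\mathbb E_0\big(e^{|X_j|}-1-|X_j|\big)\lesssim1 .$$
Under the true law, (5) and (9) now give $\mathbb E|J_1|\lesssim\Lambda$ and $\mathbb E|S_{t_1}\sum_{j\notin J_1}t'_j|\lesssim\Lambda h^{-2}$.

(c) Let $X=\sup|\sum_iS_{t_i}x_i|$, the supremum being over $x_1,\dots,x_M\in B$. Appendix B derives $\mathbb EX^2\lesssim M$ from (10) and the rank bound. Since $\sum_i|S_{t_i}e|\le X|e|$, symmetry and (9) give $\mathbb E|S_{t_1}e|\lesssim\Lambda^{-1/2}$.

(d) Let $Y$ be the list $(t'_j)_{j\in J_1}$ if $|J_1|\le r$, and the empty list otherwise. Its entropy is $O(rh)$. Apply (4), conditionally on $t_1$, to $M/n$ disjoint blocks of $n-1$ other sample points. By symmetry,
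$$I(P;Y\mid t_1)\le I(t_2,\dots,t_n;Y\mid t_1)\lesssim rhn/M .$$
Up to total variation $O(1/h)$, we may therefore treat $P$ and $Y$ as independent given $t_1$. Under that law, (11) bounds the expected norm of the third term by $O(rh^{-2})$, apart from the cases already excluded.

By Markov's inequality, if $C_0$ and then $h_0$ are large, with probability at least $0.99$ we have $|J_1|\le r$ and an error of at most $\eta$. Serve all indices for which the corresponding statement holds.

*The tokens.* Let $c_{gj}$ count the served indices $i$ in group $g$ with $j\in J_i$. Create $c_{gj}$ tokens with vector $P_{E_g}Qt'_j$, and give one to each such index. Take $\Xi=(t',(E_g),(c_{gj}))$.

The variables $t'$ and $E_g$ are conditionally independent given the sample, so together they carry information $O(M\Lambda)$. There are $Mh^{23}$ counts, with sum at most $Mr$, so their entropy is $O(Mr\tau)$. ∎

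### 6.2 Merging Dependent Pieces

Let $i_*$ be an independent uniform index and $t_*=t_{i_*}$. Let $\mathcal U$ be the set of averages of $h^4$ elements of $T$. Then $\ln|\mathcal U|\le h^5$. By Maurey's sampling argument, $\mathcal U$ is an $h^{-2}$-net of $\operatorname{conv}T$.

**Lemma 11** *There is a variable $\Xi$, independent of $i_*$, that determines a set $\mathcal A$ of $Mr$ tokens, vectors $\theta_a\in\mathcal U$, and a measure $\nu$ on pairs $(t,D)$ with $t\in T$ and $D\subset\mathcal A$, such that:*

1. *The first marginal of $\nu$ is at most the law of $t_*$ given $\Xi$, and at most $e^{C\Lambda\tau}\mu$. The expected total mass of $\nu$ is at least $0.9$.*
2. *On the support of $\nu$, $|D|\le r$ and $|t-\sum_{a\in D}\theta_a|\le\eta'$, where $\eta'=C/\sqrt\Lambda$.*
3. *For every nonempty $J\subset\mathcal A$, $\ \nu\{J\subset D\}\le h^{-20(|J|-1)}/M$.*

**Proof** Start from Lemma 10. Call a set $J$ of $s\ge2$ tokens *heavy* if
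$$\Pr\{J\subset D_i\text{ for some }i\mid\Xi\}\ge h^{-20(s-1)}.$$
These probabilities sum to at most $Mr^s$ over sets of size $s$. So there are at most $M(r^2h^{20})^{s-1}$ heavy sets of that size.

Suppose that on average at least $M/100$ of the $D_i$ contain a heavy set. Choose one in each, and call the chosen family $\mathcal J$. Replace each $J\in\mathcal J$ by a single token carrying the sum of its vectors, and append $\mathcal J$ to $\Xi$.

The weights $\omega(J)=(2r^2h^{20})^{1-|J|}$ of the heavy sets sum to at most $M$. Comparing the law of $\mathcal J$ with the law proportional to $\prod_{J\in\mathcal J}\omega(J)$ gives
$$H(\mathcal J\mid\Xi)\le M+\mathbb E\sum_{J\in\mathcal J}\ln\frac1{\omega(J)}\lesssim\tau\,\mathbb E\sum_{J\in\mathcal J}(|J|-1).$$
The last sum is the decrease in the number of tokens. Repeating the step therefore terminates, and adds $O(Mr\tau)$ information in total.

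Now stop serving the indices whose sets still contain a heavy set. Let $\nu$ be the law of $(t_*,D_{i_*})$ given $\Xi$, restricted to served indices. It satisfies statement 3, and so does every smaller measure. We reduce $\nu$ three times, losing at most $0.01$ in expected mass each time.

- The matrix Chernoff inequality [25] and (7) give $\mathbb E\|\sum_it_i\otimes t_i\|\lesssim1+\ln\dim\mathcal H\lesssim h$. Restrict to samples for which this norm is $O(h)$. Then $\int\langle t,x\rangle^2d\nu\lesssim h|x|^2/M$.
- By (4), $I(t_*;\Xi)\lesssim\Lambda\tau$. The positive part of the log likelihood ratio has mean at most $I(t_*;\Xi)+1$. Remove those $t$ with $\Pr\{t_*=t\mid\Xi\}>e^{C\Lambda\tau}\mu(t)$.
- Write $\nu_a=\nu\{a\in D\}$. As long as some token has $0<\nu_a<1/(100rM)$, remove all pairs containing it.

For $\nu_a>0$ let $\phi_a=\mathbf 1_{a\in D}/\sqrt{\nu_a}\in L_2(\nu)$. Put $\Pi=\sum_a\phi_a\otimes\phi_a$, and let $\Pi_0$ be the orthogonal projection onto the span of the $\phi_a$. The nonzero eigenvalues of $\Pi$ are those of their Gram matrix. Hence, by statement 3,
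$$\|\Pi-\Pi_0\|_{HS}^2\le\sum_{a\ne b}\frac{\nu\{a,b\in D\}^2}{\nu_a\nu_b}\lesssim\frac{r^4M}{h^{20}} .$$

Apply these operators coordinatewise to the function $V(t,D)=t$. The scheme gives $\|V-\Pi_0V\|_{L_2(\nu)}\le\eta$. The first reduction gives
$$\|(\Pi-\Pi_0)V\|_{L_2(\nu)}^2\lesssim\|\Pi-\Pi_0\|_{HS}^2\,h/M\lesssim h^{-15}.$$
Moreover $\Pi V=\sum_{a\in D}\bar t_a$, where $\bar t_a\in\operatorname{conv}T$ is the $\nu$-mean of $t$ given $a\in D$.

Round each $\bar t_a$ to $\theta_a\in\mathcal U$. This adds an error of at most $rh^{-2}$. By Markov's inequality, removing a further mass of at most $0.01$ gives statement 2. Give the other tokens the vector $0$, and add such tokens until there are $Mr$. ∎

### 6.3 Removing the Dependence on the Sample

A sequence in $\mathcal U$ *spells* $t$ if it has a subsequence of at most $r$ terms whose sum is within $\eta'$ of $t$. The next proof uses conditioning to reduce dependence, as in [21], and Marton's sequential coupling [13].

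**Lemma 12** *Let $n_1=M/h^{17}$. There are a probability $p$ on $\mathcal U$ and a set of $\mu$-measure at least $1/2$ such that each point of the set is spelled by $n_1$ independent draws from $p$ with probability at least $e^{-C\Lambda\tau}$.*

**Proof** Given $\Xi$ from Lemma 11, draw tokens $a_1,a_2,\dots$ independently and uniformly from $\mathcal A$. The vectors $\xi_j=\theta_{a_j}$ are exchangeable. So $H_s=H(\xi_{s+1}\mid\xi_1,\dots,\xi_s)$ is nonincreasing, and it lies in $[0,h^5]$. Hence some $s\le n_1h^{11}$ has $H_s-H_{s+n_1}\le h^{-6}$.

Put $W=(\xi_1,\dots,\xi_s)$, and let $p_W$ be the law of $\xi_{s+1}$ given $W$. By (4),
$$I(t_*;W)\le sh^5/M\le1/h. \tag{12}$$

For $j\le n_1$, the expected relative entropy between the law of $\xi_{s+j}$ given its predecessors and $p_W$ is $H_s-H_{s+j-1}\le h^{-6}$. Successive maximal couplings therefore produce $y_1,\dots,y_{n_1}$ that, given $W$, are independent with law $p_W$, and satisfy $\Pr\{y_j\ne\xi_{s+j}\}\le h^{-3}$.

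Call $t$ *bad* for $W$ if, given $W$, the sequence $y$ spells $t$ with probability less than $e^{-C_1\Lambda\tau}$. Let $\nu'$ be the restriction of $\nu$ to bad points. We show that its expected mass is at most $0.1$ when $C_1$ is large.

Let $N$ be an independent Poisson variable of mean $n_1/2$, and let $X=\{a_{s+1},\dots,a_{s+N}\}$. Given $(\Xi,W)$, the tokens belong to $X$ independently, each with probability
$$\alpha=1-e^{-n_1/(2Mr)}\ge1/(4rh^{17}).$$
Define
$$Z=\int\alpha^{-|D|}\mathbf 1_{D\subset X}\,d\nu',\qquad Z_a=\int\alpha^{-|D|}\mathbf 1_{a\in D\subset X}\,d\nu' .$$
Then $\mathbb EZ$ is the expected mass of $\nu'$. By statement 3 of Lemma 11,
$$\mathbb E\sum_aZ_a^2=\mathbb E\iint|D\cap D'|\,\alpha^{-|D\cap D'|}\,d\nu'\,d\nu'\le\frac{h^{20}}M\sum_{l\ge1}l\Big(\frac r{\alpha h^{20}}\Big)^l\le\frac{16r^2}{n_1}.$$

Let $X_0$ consist of the tokens $a_{s+j}$, $j\le N$, for which $j>n_1$ or $y_j\ne\xi_{s+j}$. Since $n_1\ge h^6$, we have $\mathbb E|X_0|\le\sqrt{n_1}+n_1h^{-3}\le2n_1h^{-3}$. The Cauchy–Schwarz inequality gives
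$$\mathbb E\sum_{a\in X_0}Z_a\lesssim rh^{-3/2}\lesssim h^{-1/2}.$$

If $(t,D)$ is in the support of $\nu$ and $D\subset X\setminus X_0$, then $y$ spells $t$. Hence, by statement 1,
$$Z\le\sum_{a\in X_0}Z_a+\alpha^{-r}e^{C\Lambda\tau}\,\mu\{t\text{ bad}:y\text{ spells }t\}.$$
The last measure has expectation at most $e^{-C_1\Lambda\tau}$. Since $r\ln(1/\alpha)\lesssim\Lambda\tau$, a large $C_1$ gives $\mathbb EZ\le0.1$.

The variables $W$ and $t_*$ are independent given $\Xi$. So with probability at least $0.8$, $t_*$ is not bad for $W$. By (12) and Pinsker's inequality, this holds with probability at least $1/2$ for a draw from $\mu$ independent of $W$. Fix a suitable value of $W$ and take $p=p_W$. ∎

The last step converts a small probability into a short length. Its proof is in Appendix C.

**Lemma 13** *Let $p$ be a probability on $\mathcal U$ and let $\beta\ge r$. There is a random dictionary in $\mathcal U$, of mass $O(n_1r\beta)$, with the following property. If $n_1$ independent draws from $p$ spell $t$ with probability at least $e^{-\beta}$, then with probability at least $1/e$ the point $t$ is within $\eta'$ of a word with at most $r$ atoms and length $O(\beta\ln(2r))$.*

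**Proof (Proposition 7)** Combine Lemmas 12 and 13 with $\beta=C\Lambda\tau$. Some realization of the dictionary treats a set of $\mu$-measure at least $1/(2e)>1/6$, with words of length $O(\Lambda\tau^2)$. Its mass, and the dimension removed to obtain (7), are at most $nh^{48}$. This is what was required at the start of the section. ∎

## 7 Lower Bounds and Volumes

Theorem 3 turns tail estimates for single functions into lower bounds on covering numbers.

**Corollary 14 (A lower bound)** *There is an absolute $c>0$ with the following property. Let $k(x_i,x_i)=1$ for all $i$, let $u>0$, and let $n\ge h/c$ be an integer. Suppose a probability $\mu$ on the sample satisfies*
$$\int f^2\,d\mu\le\frac cn,\qquad\mu\{|f|\ge s/u\}\le\frac{c\,e^{-s^2}}n\qquad\text{for all }f\in\mathcal F,\ s\ge1 .$$
*Then $\ln\mathcal N\big(cu/(\tau^4\sqrt n)\big)\ge cn$.*

**Proof** Otherwise, for small $c$, (3), Lemma 4 and Theorem 3 give $T\subset F+\frac u2\operatorname{aco}v$, with $v\perp F$ and with dimension and mass at most $Cn$.

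Draw $t=\Phi(x)$ according to $\mu$. By the first hypothesis, $|P_{F^\perp}t|^2\ge1/2$ with probability $1-O(c)$. In that case some $j$ has $|\langle t,v_j\rangle|\ge1/u$. By the second hypothesis with $s=1/|v_j|$, the union of these events has probability $O(c)$. This is a contradiction. ∎

For $u$ of order $\sqrt{\ln(m/n)}$, this matches the Maurey–Carl bound up to the factor $\tau^4$.

If $K\subset A(\operatorname{aco}v)$ in $\mathbb R^d$ and $v$ has mass at most $d$, then $d\operatorname{vol}(K)^{1/d}\lesssim|\det A|^{1/d}$. This is the volume bound of [7, 8, 4], and it follows from the inequalities of Šidák and Santaló. It is nearly attained for every polytope.

**Corollary 15 (Volumes of polytopes)** *Let $K$ be the absolutely convex hull of $m$ vectors spanning $\mathbb R^d$. Then $K\subset A(\operatorname{aco}v)$ for some $v$ of mass at most $d$ and some $A$ with*
$$|\det A|^{1/d}\lesssim\tau^5\,d\operatorname{vol}(K)^{1/d}.$$

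**Proof** The statement is linearly invariant. Suppose $d\ge h\tau$. Pisier's theorem on regular positions [20] gives a linear image of $K$ with
$$\max\{N(K,sB),N(B,sK)\}\le e^{Cd/s}\quad\text{for all }s\ge1 .$$
In particular $d\operatorname{vol}(K)^{1/d}\gtrsim\sqrt d$. Apply Lemma 4 with $\epsilon=\tau$ and $n=\lceil Cd/\tau\rceil$, and then Theorem 2. This gives $\mathcal C(T/(C\tau^5\sqrt d))\lesssim d$. Shrinking $v$ and enlarging $A$ by a constant factor reduces the mass to $d$.

If $d<h\tau$, the reverse Urysohn inequality [20] gives a linear image with $w(K)\lesssim\ln(2d)\,d\operatorname{vol}(K)^{1/d}$. Now apply (6). ∎

**Proposition 16** *The exponent $8$ in Theorem 1 cannot be replaced by a number below $2$.*

**Proof** Take as feature vectors the $b\times b$ matrices with one nonzero row, equal to $(\pm1,\pm\frac12,\dots,\pm\frac1b)$. Thus $m=b2^b$.

Each $x\in K$ satisfies $|x_{ij}|\le n_i/(bj)$ for some positive integers $n_i$ with sum at most $2b$. There are at most $4^b$ such lists. Round the entries with $j\le n_i$ towards zero to multiples of $1/b$, and delete the others. For each list this leaves at most $\prod_i(3e)^{n_i}$ possibilities, with squared error at most $4/b$. By (3), $\ln(m\mathcal N(\epsilon))\lesssim b$ for $\epsilon=C/\sqrt b$.

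The set $K\cap\epsilon B$ contains the box $|x_{ij}|\le1/(bj)$, so its width is at least $c\ln b$. If $n=\mathfrak F(\epsilon)$, then $\varphi(2\epsilon\sqrt n)\le n$, and (2) bounds this width by $4\epsilon\sqrt n$. Hence $n\gtrsim b\ln^2b$. ∎

## 8 Conclusions

For every kernel, the covering numbers of the associated machine are determined, up to a power of $\ln\ln m$, by a scaling operator and a dictionary for the feature vectors. With the dictionary added, the factorization method of [26] is therefore nearly optimal on every sample. The same description applies to Gaussian small ball probabilities and to volumes of symmetric polytopes.

### 8.1 Future Work

The best exponent in Theorem 1 lies between $2$ and $8$. Proposition 16 does not apply to Theorem 3, and we do not know whether $\tau^3$ can be replaced there by a constant. Our proof shows that a good dictionary exists, but it gives no efficient way to compute one from the Gram matrix.

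## A Proof of Lemma 4

Milman and Szarek [16] proved a related width estimate with a loss of $\log^3R$, where $R$ is the radius of $K/\epsilon$. We use Maurey's sampling argument together with repeated halving, as for approximately convex sets.

Suppose that $n$ points of $T$ are each at distance more than $\rho$ from the span of their predecessors. They generate a cross-polytope of $n$-volume at least $(2\rho)^n/n!$. The covering hypothesis then forces $\rho\lesssim\epsilon\sqrt n$. So after projecting out at most $n$ dimensions we have $|t|\lesssim\epsilon\sqrt n$ on $T$. The removed dimensions contribute at most $\epsilon\sqrt n$ to $w(K\cap\epsilon B)$.

Let $q$ round the projected set $K$ to an $\epsilon$-net of size at most $e^n$. Write $x\in K\cap\epsilon B$ as the mean of a distribution on $T$. Let $X_j$ be the average of $2^j$ independent draws from it, and let $z_j=\mathbb Eq(X_j)$. With $j_0=\lfloor\log_2(n/h)\rfloor$ and $j_1=\lceil\log_2n\rceil$,
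$$x=(x-z_{j_0})+\sum_{j_0\le j<j_1}(z_j-z_{j+1})+z_{j_1}.$$

- The first term is a mean of vectors $X_{j_0}-q(X_{j_0})$. There are at most $e^n$ of these, each of norm at most $\epsilon$.
- Each middle term is a mean of vectors $\frac12q(X)+\frac12q(X')-q(\frac{X+X'}2)$ with $X,X'\in K$. There are at most $e^{3n}$ of these, each of norm at most $2\epsilon$.
- Since $\mathbb E|q(X_{j_1})|\lesssim\epsilon$, the last term lies in $C\epsilon$ times the absolutely convex hull of the normalized net points.

These sets do not depend on $x$, and each has width $O(\epsilon\sqrt n)$. So the original $K$ satisfies $w(K\cap\epsilon B)\lesssim\tau\epsilon\sqrt n$.

Put $u=C\tau\epsilon\sqrt n$. By Markov's inequality and polarity, $G\in uK^\circ+(u/\epsilon)B$ with probability at least $1/2$. By (3), this set is covered by $e^{Cn}$ translates of $CuK^\circ$. Anderson's inequality gives $\varphi(Cu)\lesssim n$. ∎

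## B The Estimate Used in Lemma 10

Let $S_1,\dots,S_M$ be independent, identically distributed orthogonal projections of rank at most $d$, with $\|\mathbb ES_1\|\le1/(Md)$. Let $X=\sup_{x_i\in B}|\sum_iS_ix_i|$. We show that $\mathbb EX^2\lesssim M$.

Let $J$ be a uniformly random set of indices, and put $\mathcal V=\sum_{i\notin J}S_iB$. Expanding the square gives
$$X^2\le M+4\,\mathbb E_J\sup_{y\in\mathcal V}\sum_{i\in J}|S_iy| .$$

Condition on $J$ and on the $S_i$ with $i\notin J$. For fixed $y$, the inner sum has mean at most $\sqrt M|y|$, and $|y|\le X$ on $\mathcal V$. Let $\zeta$ be the sum, with independent random signs, of orthonormal bases of the ranges of the $S_i$, $i\in J$. Symmetrization and the vector contraction inequality [14] bound the expected supremum of the centered sum by
$$2\sqrt2\,\mathbb E\sup_{y\in\mathcal V}\langle\zeta,y\rangle=2\sqrt2\sum_{i\notin J}\mathbb E|S_i\zeta| .$$

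For $i\notin J$, independence gives $\mathbb E|S_i\zeta|^2\le\mathbb E|\zeta|^2/(Md)\le1$ once the conditioning is removed. Thus $\mathbb EX^2\le13M+4\sqrt M\,\mathbb EX$, and the claim follows. ∎

## C Proof of Lemma 13

The proof uses the decomposition into a core and a spread remainder from work on the sunflower lemma [2].

For each position $i\le r$ and each integer $1\le\lambda\le C\beta$, draw an independent list of $\lceil n_1e^\lambda\rceil$ atoms from $p$, and give them length $\lambda$. The mass is $O(n_1r\beta)$.

Fix $t$. For some $s\le r$, the $n_1$ draws contain a spelling subsequence of exactly $s$ terms with probability at least $e^{-\beta}/(r+1)$. Conditionally on this event choose one, and let $\pi$ be its law on $\mathcal U^s$. For a partial tuple $z$ on a set $J$ of positions put $\kappa(z)=\prod_{i\in J}n_1p(z_i)$. With $b=\beta+\ln(r+1)$, a union bound gives
$$\pi\{y_J=z\}\le e^b\kappa(z)\quad\text{for all }J,z. \tag{13}$$

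We show by induction on $s$ that, under (13), the lists supply a tuple from the support of $\pi$ with probability at least $e^{-s/r}$. The case $s=0$ is trivial.

*Finding a core.* Put $\sigma=2(b+1)/s$ and start with $\pi'=\pi$. While $\pi'$ has mass at least $1/2$, choose $(J,z)$ with $|J|$ maximal subject to
$$\pi'\{y_J=z\}\ge\tfrac12e^{\sigma|J|}\kappa(z)>0 .$$
The empty set qualifies, and (13) forces $|J|<s/2$. Let $\pi_z$ be the conditional law of the other coordinates under $\pi'$. By maximality,
$$\pi_z\{y_{J'}=z'\}\le e^{\sigma|J'|}\kappa(z')\quad\text{whenever }J'\cap J=\emptyset. \tag{14}$$
Remove $\{y_J=z\}$ from $\pi'$ and continue.

The removed parts belonging to some one set $J$ have total mass at least $2^{-s-1}$. The normalized law of their cores $z$ satisfies (13) with $b+s+1$ in place of $b$. By induction, the lists at the positions in $J$ supply such a core with probability at least $e^{-|J|/r}$.

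*Completing the core.* Fix that core. At the other positions use the lists with $\lambda=\lceil\sigma+\ln r\rceil$, which are independent of it. Their common size $N$ is at least $n_1re^\sigma$. Let $Z$ be the sum of $\pi_z(y)/\prod_i(Np(y_i))$ over all choices of one entry from each list. Then $\mathbb EZ=1$. Sorting pairs of choices by the set $J'$ of positions where they use the same entry, we get from (14)
$$\mathbb EZ^2\le\sum_{J'}r^{-|J'|}\le e^{(s-|J|)/r}.$$
So $Z>0$ with probability at least $e^{-(s-|J|)/r}$. This completes the induction.

*The length.* The number $s$ at least halves at each stage. Hence $b\lesssim\beta$ throughout, and all the required lists exist. One stage uses length at most $2(b+1)+s(\ln r+1)$. Summing over the $O(\ln(2r))$ stages gives total length $O(\beta\ln(2r))$. ∎
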